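# Polynomial Mixing for the Configuration Model of Vertex-Labeled Hypergraphs with Many Parallel Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The VaLUH algorithms of Abuissa and Riondato sample uniformly from the vertex-labeled hypergraphs with given degrees and edge sizes. Their guarantee is relative: they dominate Chodrow's chain in Peskun's order. We prove an absolute one. Fix $K$ and $\varepsilon>0$. If there are $m$ edges, with sizes between $2$ and $K$, and every degree is at most $m^{1-\varepsilon}$, then all three VaLUH chains, and Chodrow's chain, mix in polynomial time from every starting state. The degrees may be arbitrarily irregular, and edge multiplicities may be polynomially large. The proof splits off a thin random layer of edges that can be counted explicitly, and treats the other edges with a discrete Bochner identity of high order.

**Keywords:** Configuration Model, Markov Chain Monte Carlo, Mixing Time

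## 1 Introduction

Testing a feature of an observed hypergraph against a null model requires samples from that model. In the vertex-labeled configuration model, all multisets of edges with the observed degrees and sizes are equally likely. Samples come from Markov chains that repeatedly reshuffle two edges, so the test is valid only if these chains have had time to converge.

Abuissa and Riondato [1] give three such chains and prove that each dominates the chain of Chodrow [5] in Peskun's order. This comparison leaves open whether any of the four converges in less than exponential time, and they ask for explicit bounds.

The obstacle is parallel edges. If edges carry labels, hypergraphs are binary matrices with fixed margins, and polynomial mixing is known [9]. The vertex-labeled model reweights each matrix by the product of the factorials of its edge multiplicities. When parallel edges are common, typical samples of the two models look very different.

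**Contributions.** We answer the question of [1] for bounded edge sizes, provided no vertex lies in more than a polynomially small fraction of the edges.

- We prove polynomial mixing whenever the sizes lie in $[2,K]$ and the maximum degree is at most $m^{1-\varepsilon}$ (Theorem 4.1). This covers heavy-tailed degree sequences. It also covers regular ones in which $m$ is any fixed power of the number of vertices, however far it exceeds the number of possible edges.
- We show that random edge multiplicities can be handled by a convexity argument on the integer lattice (Lemma 4.5). The usual discrete Bochner identity has an error that is too large when multiplicities are high. We remove this error to any fixed order.

We do not settle every instance: singleton edges, unbounded sizes, and degrees of order $m^{1-o(1)}$ remain open. Our exponent is very large, and we have not tried to reduce it.

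## 2 Related Work

Fosdick et al. [8] distinguish vertex-labeled from stub-labeled models of multigraphs, and Chodrow [5] extends both to hypergraphs. The closest work to ours is [1]. Landry et al. [12] estimate convergence empirically for the stub-labeled model.

Fu, Qin, and Wang [9] prove polynomial mixing for binary matrices with arbitrary margins, which settles the edge-labeled model. We use their theorem. Dyer et al. [7] pass from matrices to simple $k$-uniform hypergraphs by rejection. Their guarantee needs parallel edges to be unlikely, which for regular degrees on $n$ vertices means $m=O(n^{k/2})$.

For simple dyadic graphs, Robertson [17] bounds the mixing time of the switch chain on sparse sequences, and polynomial mixing on all sequences is announced in [16]. Uniform distributions with large multiplicities also arise for two-way contingency tables, where polynomial algorithms appeared recently [4, 15]. None of these results covers the uniform distribution on hypergraphs with parallel edges.

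Our proof borrows three ideas. The Bochner method is due to Bakry and Émery [2], and its form for particle systems to Boudou et al. [3]. Our thin layer is a thinned version of the fixed points of a random automorphism, as used in Jerrum's Burnside process [11]. The count in Lemma 4.3 is a switching argument in the style of McKay and Wormald [14].

## 3 Preliminaries

### 3.1 Hypergraphs

A *cell* is a subset of the vertex set $V$ with size in $[2,K]$. A vertex-labeled hypergraph (VLH) is a vector $x=(x_e)$ of nonnegative integers indexed by cells, where $x_e$ is the multiplicity of $e$. We write $x+e$ for $x$ with one more copy of $e$. Let $\sigma(x)$ be the number of *distinct* edges of $x$, and $\sigma_v(x)$ the number of those containing $v$.

**Curveball trades.** A trade takes two edges, keeps their common vertices, and redistributes their other vertices uniformly at random, preserving both sizes. We write $x\sim x'$ if a trade can turn $x$ into $x'$.

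### 3.2 The null model

Fix positive degrees, with maximum $\Delta$, and the number of edges of each size, with total $m\ge2$. Then $|V|\le Km$. Let $\mathcal D$ be the set of VLHs with these degrees and sizes, and assume it is nonempty. The null model is uniform on $\mathcal D$. For $f:\mathcal D\to\mathbb R$, let
$$\mathcal Q(f)=\frac1{|\mathcal D|}\sum_{x\sim x'}(f(x)-f(x'))^2 .$$

Trades connect $\mathcal D$ [18]. Applying this to the edges in which two VLHs differ, we see that VLHs differing in at most $T$ edges are joined by $O_{K,T}(1)$ trades. Only polynomially many such short paths use a given trade, which gives the following.

**Fact 3.1.** *For fixed $T$, extending the sum in $\mathcal Q(f)$ to all pairs that differ in at most $T$ edges increases it by a factor of at most $m^{O_{K,T}(1)}$.*

### 3.3 Markov-Chain-Monte-Carlo

We consider the chains on $\mathcal D$ run by VaLUH-SMH, VaLUH-E, VaLUH-D, and Chodrow's algorithm SC. Their transition probabilities are in [1, Eqs. (5), (9), (13), (15)]. All four are symmetric, stay put with probability at least $4^{-K}$, and move from $x$ to each $x'\sim x$ with probability at least $8^{-K}m^{-2}$.

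We use three known results.

**Fact 3.2** ([9, Thm. 2.2]). *The lazy swap chain on $a\times b$ binary matrices, $a,b\ge2$, with any feasible margins has spectral gap at least $\binom a2^{-1}\binom b2^{-1}$.*

**Fact 3.3** ([6]). *The random transposition chain on $N\ge 2$ items has spectral gap $2/N$.*

**Fact 3.4** ([10]). *Let $g$ be a homogeneous real stable polynomial with nonnegative coefficients, such as a product of elementary symmetric polynomials. If $\sum_i s_i=\deg g$, then*
$$[t^s]g\ \ge\ \prod_i\frac{(s_i/\mathrm e)^{s_i}}{s_i!}\cdot\inf_{t>0}\frac{g(t)}{t^s}.$$

This form of Gurvits's bound follows from the multilinear one by replacing each $t_i$ with the average of $s_i$ new variables.

## 4 Mixing Time for the VLH Configuration Model

**Theorem 4.1.** *For every $K\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. If all edge sizes lie in $[2,K]$ and $\Delta\le m^{1-\varepsilon}$, then*
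$$\operatorname{Var}(f)\le m^C\mathcal Q(f)\quad\text{for all } f:\mathcal D\to\mathbb R. \tag{1}$$
*Moreover, for $\delta\le1/2$, each of VaLUH-SMH, VaLUH-E, VaLUH-D, and SC is within total variation distance $\delta$ of uniform after $m^C\log(1/\delta)$ steps, from any starting state.*

The second claim follows from (1), Sect. 3.3, and $\log|\mathcal D|=O(m\log m)$, by the standard spectral bound [13, Ch. 12]. It remains to prove (1).

From now on, $C$, $c>0$, and implied constants depend only on $K$ and $\varepsilon$. Each $m$ admits finitely many instances, so we may assume that $m$ is large. Set
$$L=\lfloor m^{\varepsilon/10^4}\rfloor,\qquad \theta=L^{-5},\qquad D=L^{10},\qquad \lambda=L^{-26},\qquad S_0=\lambda^{-40}.$$
We also use an integer $P\ge4K^2$ and a number $0<r\le1/P$. Both depend only on $K$ and are fixed in the proof of Lemma 4.4. The proofs of all lemmas are in Appendix A.

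### 4.1 Splitting off a thin layer

Partition $V$ into parts $V_1,\dots,V_P$. A cell is *rainbow* if it meets each part at most once. Let
$$\omega_j=\sum_{i\le j}\frac{(-\theta)^i}{i!}\in[1-\theta,1].$$
Since $\sum_j\omega_jt^j=\mathrm e^{-\theta t}/(1-t)$, we have $\sum_{i\le j}\omega_{j-i}\theta^i/i!=1$ for every $j$.

Given a uniform $x\in\mathcal D$, split it as $x=w+y$. Independently for each rainbow cell, let $y_e=i$ with probability $\omega_{x_e-i}\theta^i/i!$. For the other cells let $y_e=0$. We call $y$ the *layer*. Then
$$\Pr(w,y)=\frac{\omega(w)}{|\mathcal D|}\prod_e\frac{\theta^{y_e}}{y_e!},\qquad \omega(w)=\prod_e\omega^e_{w_e}, \tag{2}$$
where $\omega^e_j=\omega_j$ for rainbow $e$, and $\omega^e_j=1$ otherwise.

The degrees and sizes of $y$ are determined by $w$. Record them in a vector $z=z(w)$ indexed by $V\sqcup\{2,\dots,K\}$. Here $z_v$ is the prescribed degree of $v$ minus its degree in $w$, and $z_k$ is the number of edges of size $k$ still missing. Adding $e$ to $w$ subtracts the indicator vector $\hat e$ of $e\sqcup\{|e|\}$. We identify $\hat e$ with this set. Put
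$$S=\sum_v z_v=\sum_k kz_k,\qquad p_v=\frac{z_v}S,\qquad s_i=\sum_{v\in V_i}z_v,\qquad \eta=\Big(s_i-\frac SP\Big)_{i\le P}.$$

Let $\mathcal W$ be the finite set of VLHs $w$ with $z(w)\ge0$. It is closed under deleting edges. Call $w\in\mathcal W$ *good* if
$$S\ge4S_0,\qquad \max_v p_v\le\lambda^2/2,\qquad |\eta|\le rS/2 .$$
Call it *very good* if all three inequalities hold with a factor $2$ to spare. If $w$ is very good, then every $w\pm e\in\mathcal W$ is good.

**Lemma 4.2.** *Fix any partition, and let $G(w)=\mathbb E[f\mid w]$. Then*
$$\mathbb E\operatorname{Var}(f\mid w)+\sum_{w,e:\ w,\,w+e\text{ good}}\Pr(w+e)\,(G(w+e)-G(w))^2\le m^C\mathcal Q(f).$$

### 4.2 The layer is usually good

The next lemma is the only place where we use the bound on $\Delta$. It shows that the exceptional states cannot trap the chain.

**Lemma 4.3.** *Assign the vertices to parts independently and uniformly, and let $\mathcal B$ be the event that $w$ is not very good. For every $A>0$ there is a $C_A$ such that, for large $m$ and all $f$,*
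$$\mathbb E[f^2\mathbb 1_{\mathcal B}]\le m^{C_A}\mathcal Q(f)+m^{-A}\,\mathbb E[f^2].$$

### 4.3 An explicit weight for the other edges

Let $\mathsf e_k$ be the elementary symmetric polynomial of degree $k$ in $P$ variables. For real $z\ge0$ with $\sum_vz_v=\sum_kkz_k$, define
$$I(z)=\sup_{\tau\in\mathbb R^P}\Big[\sum_i\tau_is_i-\sum_kz_k\log\mathsf e_k(\mathrm e^{\tau_1},\dots,\mathrm e^{\tau_P})\Big]-\sum_is_i\log\frac{s_i}S .$$
At $\eta=0$ this equals the linear function $I_0=\sum_kz_k\big(k\log P-\log\binom Pk\big)$.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. We make three modifications, none of which affects good states:

- $\tilde I=I_0+\chi(|\eta|/(rS))\,(I-I_0)$;
- $\Psi=S\sum_v\psi(p_v)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(p)=(1-\chi(p/\lambda^2))/(2p)$;
- $\beta(S)=L\int_S^\infty\chi(t/(4S_0))\,dt$.

Set $U(z)=S-S\log S+\log(1/\theta)\sum_kz_k+\tilde I-\Psi+\beta(S)$, extended continuously to $z=0$. For $w\in\mathcal W$, with $\iota$ ranging over the coordinates of $z=z(w)$, let
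$$\pi(w)=\frac{\exp\big(-U(z)-m^{-2}\sum_ew_e^2\big)}{\prod_\iota z_\iota!},\qquad \mu(w)=\omega(w)\pi(w),\qquad q_e(w)=\frac{\pi(w+e)}{\pi(w)} .$$
Outside $\mathcal W$ we set $\pi=\mu=0$.

A *direction* is a vector $\xi$ with $\sum_v\xi_v=\sum_kk\xi_k$ that vanishes wherever $z$ does. Write $\|\xi\|_z^2=\sum_\iota\xi_\iota^2/z_\iota$.

**Lemma 4.4.** *For suitable $P$ and $r$, the following hold for every partition.*

*(a) If $S\ge S_0$ and $j\ge2$, then $|\partial_{\xi_1}\cdots\partial_{\xi_j}U|\le C_jS^{1-0.95j}\prod_l\|\xi_l\|_1$.*

*(b) If $S\ge S_0$, then $\|\xi\|_z^2+\partial_\xi^2U\ge c\|\xi\|_z^2$.*

*(c) If $S>2S_0$, then $q_e(w)\le C\theta^{-1}z_{|e|}\prod_{v\in e}\min(p_v,\lambda)$. Otherwise $q_e(w)\le m^C\mathrm e^{-L}$.*

*(d) If $w$ is good, then $m^{-C}\mu(w)\le|\mathcal D|\Pr(w)\le m^C\mu(w)$.*

The following inequality is the core of the proof.

**Lemma 4.5.** *For every partition and every $F:\mathcal W\to\mathbb R$,*
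$$\min_{t\in\mathbb R}\sum_w\mu(w)(F(w)-t)^2\le m^C\sum_{w,e}\mu(w+e)\,(F(w+e)-F(w))^2 .$$

### 4.4 Proof of Theorem 4.1

Let $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Apply Lemma 4.5 to the function $F$ that equals $G$ on good states and $0$ elsewhere.

Pairs $(w,w+e)$ of good states are controlled by Lemmas 4.2 and 4.4(d). If exactly one state of a pair is good, then it is not very good. By Lemma 4.4(c,d) and Jensen's inequality, such pairs contribute at most $m^C|\mathcal D|\,\mathbb E[f^2\mathbb 1_{\mathcal B}]$. Adding the conditional variance from Lemma 4.2, we obtain a $t$ with
$$\mathbb E[(f-t)^2\mathbb 1_{\mathcal B^c}]\le m^{C_1}\big(\mathcal Q(f)+\mathbb E[f^2\mathbb 1_{\mathcal B}]\big), \tag{3}$$
where $C_1$ does not depend on the partition.

Take $A=C_1+1$, and suppose that $\mathcal Q(f)\le m^{-C_A-A}$. Lemma 4.3, applied to $f$ and to the constant $1$, gives a partition with $\mathbb E[(1+f^2)\mathbb 1_{\mathcal B}]\le3m^{-A}$. For this partition, the right side of (3) is $O(1/m)$. As $\mathbb Ef=0$, it follows that $t=o(1)$, and then that $\mathbb Ef^2=o(1)$. This is a contradiction, so $\mathcal Q(f)>m^{-C_A-A}$, which proves (1). ∎

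## 5 Conclusions and Future Work

The VaLUH chains are polynomial-time samplers for the vertex-labeled configuration model when the edge sizes lie in $[2,K]$ and $\Delta\le m^{1-\varepsilon}$. Our argument needs every cell through a vertex of small layer degree to be unlikely. Singleton edges and dominant vertices can both violate this, and covering them seems to need a new idea. It would also be valuable to find an exponent small enough to guide the choice of run lengths.

## A Additional Theoretical Results

### A.1 Proof of Lemma 4.2

By (2), given $w$, the layer is a uniform edge-labeled rainbow hypergraph with its labels erased. Record which parts each labeled edge meets in a binary matrix. This matrix is uniform among those with its margins. Given the matrix, the vertex occurrences of each part are arranged uniformly among that part's slots, independently across parts.

Decompose the variance by conditioning on the matrix. Fact 3.3 and tensorization bound the conditional variance, since transposing two slots of a part is a trade. Fact 3.2 bounds the variance of the conditional mean. Indeed, a swap of the matrix lifts to a bijection between the two sets of arrangements that exchanges one vertex between two edges, so Jensen's inequality applies. Averaging over $w$ gives $\mathbb E\operatorname{Var}(f\mid w)\le m^C\mathcal Q(f)$.

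Now let $w+e$ be good, with layer $y$. We make $e+y$ rainbow. The layer has at least $S/K$ edges, and at most $2KS/P\le S/(2K)$ of them meet any $K$ given parts. While the extra edge has two vertices in one part, exchange one of them with a vertex of an unused layer edge that avoids all parts met by the extra edge. After at most $K$ exchanges we obtain a layer $y'$ for $w$.

By (2), $\Pr(w+e,y)\le m^C\Pr(w,y')$. Each $(w,y')$ arises from at most $m^C$ pairs $(e,y)$. By Jensen's inequality, the term indexed by $(w,e)$ in the lemma is at most
$$2\sum_y\Pr(w+e,y)\Big[(f(w+e+y)-f(w+y'))^2+(f(w+y')-G(w))^2\Big].$$
Summed over $w$ and $e$, the first squares give at most $m^C\mathcal Q(f)$ by Fact 3.1. The second give at most $m^C\,\mathbb E\operatorname{Var}(f\mid w)$. ∎

### A.2 Proof of Lemma 4.3

Call $x$ *spread* if $\sigma_v(x)\le m^{-\varepsilon/4}\sigma(x)$ for all $v$.

**Spread states.** Fix a spread $x$, so that $\sigma\ge m^{\varepsilon/4}\ge L^{2500}$. Let $N_i$ count the distinct rainbow edges of $x$ that meet $V_i$. The $N_i$ have a common mean $\bar N\ge\sigma/(2P)$. Reassigning $v$ changes $N_i$ by at most $\sigma_v$, and $\sum_v\sigma_v^2\le Km^{-\varepsilon/4}\sigma^2$. By McDiarmid's inequality, all $N_i$ lie in $(1\pm r/50)\bar N$, except with probability $O(\mathrm e^{-L})$.

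Given the partition, the variables $y_e$ for the rainbow edges of $x$ are independent, have mean $\theta$, and satisfy $\Pr(y_e=i)\le\theta^i/i!$. By Bernstein's inequality, except with probability $O(\mathrm e^{-L})$, all $s_i$ lie in $(1\pm r/20)\theta\bar N$ and all $z_v$ are at most $\lambda^2\theta\bar N/8$. Then $w$ is very good. So spread states contribute $O(\mathrm e^{-L})\,\mathbb Ef^2$.

**Other states.** Fix a large constant $T$, and suppose that $\sigma_v>m^{-\varepsilon/4}\sigma$. Then $\sigma\le m^{1-3\varepsilon/4}$, so edges of multiplicity below $T$ account for at most $m/2$ edges. Greedily, we find $m^\varepsilon/(2K)$ pairwise disjoint edges of multiplicity at least $T$. Since $\sum_u\sigma_u\le K\sigma$, one of them, $a$, avoids $v$ and contains a vertex $u$ with
$$1\le\sigma_u\le Cm^{-3\varepsilon/4}\sigma_v .$$

Choose a uniformly random sequence $b_1,\dots,b_T$ of distinct edges of $x$ that contain $v$ and avoid $u$. There are at least $(\sigma_v/2)^T$ choices. For each $i$, exchange $v\in b_i$ with $u$ in a separate copy of $a$. Call the result $x'$. Since $\sigma_u(x')\le(T+1)\sigma_u(x)$, each choice has probability at most $\big(C_Tm^{-3\varepsilon/4}/\sigma_u(x')\big)^T$.

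Given $x',a,u,v$, both $x$ and the choice are determined by the edges $b_i-v+u$ of $x'$. There are at most $\sigma_u(x')^T$ possibilities for these. Therefore
$$\sum_x\Pr(x\to x')\le C'_T\,m^{K+2-3\varepsilon T/4}\le m^{-A-1}$$
for a suitable $T$. Averaging $f(x)^2\le2f(x')^2+2(f(x)-f(x'))^2$ and applying Fact 3.1 finishes the proof. ∎

### A.3 Proof of Lemma 4.4

**Choice of $P$ and $r$.** The function $I$ depends only on $\eta$ and $(z_k)$, and is homogeneous of degree one. The expression under the supremum is unchanged by adding a constant to $\tau$. At $\eta=0$ it is maximal at $\tau=0$, where its Hessian on $\{\sum\tau_i=0\}$ is $-\nu$ times the identity, with
$$\nu=\sum_kz_k\frac{k(P-k)}{P(P-1)} .$$
By the implicit function theorem and compactness, $I$ is smooth on $\{|\eta|\le rS\}$ for small $r$. On this set,
$$I-I_0=\tfrac12\Big(\frac1\nu-\frac PS\Big)|\eta|^2+(\text{a smooth remainder of third order in }\eta),\qquad 0\le\frac1\nu-\frac PS\le\frac{2K}S .$$

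Let dots denote derivatives along $\xi$, and differentiate $\tilde I-I_0$ twice. Every term that involves the remainder, or a derivative in $(z_k)$, carries a factor $|\eta|/S\le r$. Hence
$$|\partial_\xi^2\tilde I|\le C_\chi K|\dot\eta|^2/S+O_P(r)\|\xi\|_z^2,$$
where $C_\chi$ depends only on $\chi$. Where the cutoff is nonzero we have $s_i\le2S/P$, so $|\dot\eta|^2\le\sum_i\dot s_i^2\le(2S/P)\|\xi\|_z^2$. Taking $P$ large and then $r$ small gives
$$|\partial_\xi^2\tilde I|\le\|\xi\|_z^2/(2K+2). \tag{4}$$

**(a)** By homogeneity, the $j$-th derivatives of $\tilde I$ are $O(S^{1-j})$, for all $j\ge1$. For $j\ge2$, those of $S\log S$ and $\beta$ are $O(LS^{1-j})$. The sum $\Psi$ has $O(\lambda^{-2})$ nonzero terms, each with $j$-th derivatives $O(\lambda^{2-2j}S^{1-j})$. Finally, $L\le\lambda^{-2}\le S^{0.05}$.

**(b)** Let $A_1=\sum_v(\xi_v-p_v\dot S)^2/z_v$ and $A_2=\sum_k\xi_k^2/z_k$. Cauchy–Schwarz gives $\dot S^2/S\le KA_2$, so
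$$\|\xi\|_z^2=A_1+\dot S^2/S+A_2\le A_1+(K+1)A_2 .$$
Also, $\partial_\xi^2\Psi=\sum_v\psi''(p_v)(\xi_v-p_v\dot S)^2/S\le A_1/2$, and $\beta$ is convex. Thus
$$\|\xi\|_z^2+\partial_\xi^2U\ge A_1/2+A_2+\partial_\xi^2\tilde I,$$
and (4) gives the claim.

**(c)** With $k=|e|$,
$$q_e\le z_k\prod_{v\in e}z_v\cdot\exp\int_0^1\partial_{\hat e}U(z-t\hat e)\,dt .$$
Since $0\le p\psi'(p)-\psi(p)\le p$,
$$\partial_{\hat e}U=-k\log S+\log(1/\theta)-\sum_{v\in e}\psi'(p_v)+k\beta'(S)+O(1).$$
If $S>2S_0$, then $\log S$ and $\psi'(p_v)$ vary by $O(1)$ along the segment. The claim follows from $\beta'\le0$ and $p\,\mathrm e^{-\psi'(p)}\le\min(p,\lambda)$. If $S\le2S_0$, then $\beta'=-L$ along the segment.

**(d)** Counting matrices and arrangements as in Sect. A.1, Eq. (2) gives
$$|\mathcal D|\Pr(w)=\omega(w)\,\theta^{\sum_kz_k}\,\frac{\prod_is_i!}{\prod_\iota z_\iota!}\,[t^s]\prod_k\mathsf e_k(t)^{z_k}.$$
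The coefficient is at most the infimum in Fact 3.4, and at least $m^{-C}$ times that infimum. Apply Stirling's formula to the $P$ factorials $s_i!$. On good states $\tilde I=I$ and $\Psi=\beta=0$, and we always have $\sum_ew_e^2\le m^2$. ∎

### A.4 Proof of Lemma 4.5

We construct a generator $\mathcal L$ that is reversible for $\mu$, and bound $\|\mathcal LF\|_\mu^2$ below by its Dirichlet form. Fix a constant integer $J$ with $L^J\ge m^5$. Constants may depend on $J$.

**Step 1: the ratios vary slowly.** Every cell has at least two vertices, so Lemma 4.4(c) gives
$$q_e(w)\le CD\lambda/\theta\le1/D\quad\text{if } S\le2S_0,\text{ or if } z_\iota\le2D\text{ for some }\iota\in\hat e. \tag{5}$$
If $S\ge 1.5S_0$ and all coordinates in $\hat e$ exceed $D$, then adding or deleting one edge changes $\log q_e$ by $O(1/D)$, by Lemma 4.4(a). Hence, for every $w$ and $e$, one of the following holds throughout $\{w'\in\mathcal W:\|w'-w\|_1\le L^3\}$:
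$$q_e(w')\le1/D,\qquad\text{or}\qquad|\log q_e(w')-\log q_e(w)|\le1/(2L). \tag{6}$$
In both cases, $q_e(w')=q_e(w)+O((1+q_e(w))/L)$.

**Step 2: the generator.** Define
$$\mathsf p(q)=\sum_{l=0}^{2J}\frac{(1-q)^l}{l+1}=\sum_{i=1}^{2J+1}\alpha_iq^{i-1},$$
and let $\alpha_i=0$ for other $i$. We have $\mathsf p(q)=\int_0^1\sum_{l\le2J}(t(1-q))^l\,dt$, and a geometric sum of even degree is positive. So $\mathsf p(q)\asymp(1+q)^{2J}$ for $q\ge0$.

Let $\gamma_i=\alpha_i-\alpha_{i+1}$. Then $\sum_{i\ge0}\gamma_iq^i=(q-1)\mathsf p(q)$ is a Taylor polynomial of $\log q$ at $1$. Substituting $q=\mathrm e^t$ gives
$$\sum_i\gamma_i\,i^l=\mathbb 1(l=1)\qquad(0\le l\le2J). \tag{7}$$

By Step 1,
$$c_e(w):=\sum_i\alpha_i\pi(w+ie)=(1+O(1/L))\,\pi(w+e)\,\mathsf p(q_e), \tag{8}$$
$$\Gamma_{ee'}(w):=\sum_{i,i'}\alpha_i\alpha_{i'}\pi(w+ie+i'e')=(1+O(1/L))\,\pi(w+e+e')\,\mathsf p(q_e)\mathsf p(q_{e'})\ge0 . \tag{9}$$

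Give the pair $\{w,w+e\}$ conductance $\omega_{-e}(w)c_e(w)$, where $\omega_{-e}(w)=\omega(w)/\omega^e_{w_e}$ does not depend on $w_e$. This defines an irreducible generator $\mathcal L$ on $\mathcal W$, reversible for $\mu$. Extend $F$ by zero, and let $u_e(w)=F(w+e)-F(w)$, with the convention that $u_e(w-e)=0$ if $w_e=0$. The Dirichlet form is
$$\mathcal E(F)=\sum_{w,e}\omega_{-e}(w)\,c_e(w)\,u_e(w)^2 .$$
Moreover, $\mathcal LF(w)=\sum_e\sum_{i\ge0}g_{e,i}$, where
$$g_{e,i}=\frac{\pi(w+ie)}{\pi(w)}\cdot\frac{\alpha_iu_e(w)-\alpha_{i+1}u_e(w-e)}{\omega^e_{w_e}} .$$

**Step 3: a Bochner identity.** Let
$$R=R_{ee'}(i,i')=\frac{\pi(w)\,\pi(w+ie+i'e')}{\pi(w+ie)\,\pi(w+i'e')} .$$
We omit terms whose denominator vanishes, since $g_{e,i}g_{e',i'}=0$ for them. Write
$$\|\mathcal LF\|_\mu^2=\sum_w\mu(w)\,\mathcal G(w)+\sum_{e,e'}\Sigma_{ee'}, \tag{10}$$
where
$$\mathcal G(w)=\sum_{e,e'}\sum_{i,i'\ge1}(1-R)\,g_{e,i}g_{e',i'},\qquad \Sigma_{ee'}=\sum_w\mu(w)\sum_{i,i'\ge0}R\,g_{e,i}g_{e',i'} .$$
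This uses that $R=1$ when $ii'=0$.

For $e\ne e'$, expand the product and shift $w$ in each of the four resulting sums. We obtain
$$\Sigma_{ee'}=\sum_w\frac{\omega(w)}{\omega^e_{w_e}\omega^{e'}_{w_{e'}}}\,\Gamma_{ee'}(w)\,\big(u_e(w+e')-u_e(w)\big)\big(u_{e'}(w+e)-u_{e'}(w)\big).$$
The last two factors are equal, so $\Sigma_{ee'}\ge0$ by (9).

**Step 4: moments.** Fix $w$, and consider only cells with $q_e>0$. Call $e$ *tight* if $z_\iota\le D$ for some $\iota\in\hat e$. Call it *flat* if $w_e\ge L$ and $|\log q_e|\le1/L$. By (5), no cell is both.

With $u=u_e(w)$ and $u'=u_e(w)-u_e(w-e)$, set
$$M_{e,l}=\sum_ii^lg_{e,i},\qquad X_e=M_{e,1},\qquad W_e=q_e\,\mathsf p(q_e)(|u|+|u'|).$$
Let $Y_e=L^{-J}|u|+|u'|$ if $e$ is flat, and $Y_e=W_e$ otherwise. By Step 1, $|g_{e,i}|\le CW_e$ for $i\ge1$. If $e$ is tight and $i\ge2$, then $|g_{e,i}|\le CW_e/D$.

Suppose that $e$ is flat. Extend factorials by the gamma function, and let $\varphi(t)=\log(\pi(w+te)/\pi(w))$ on $[0,2J+1]$. We have $\varphi(1)=O(1/L)$, and $\varphi^{(l)}=O(D^{-l/2})$ for $l\ge2$ by (5) and Lemma 4.4(a). So $\mathrm e^{\varphi}=1+O(1/L)$, and $\mathrm e^\varphi$ is within $O(L^{-J})$ of a polynomial of degree $J$. Since $\omega^e_{w_e}g_{e,i}=\mathrm e^{\varphi(i)}(\gamma_iu+\alpha_{i+1}u')$, Eq. (7) yields
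$$|M_{e,l}|\le CY_e\quad(2\le l\le J),\qquad\qquad|u|\le C(|X_e|+|u'|). \tag{11}$$
The first bound also holds, trivially, for cells that are not flat.

**Step 5: the interaction term.** We claim that
$$\mathcal G(w)\ge\sum_e\Big(\frac{2X_e^2}{m^2}-C\theta\,\frac{Y_e^2}{q_e}-\frac{W_e^2}{m^3q_e}\Big). \tag{12}$$

If $S\le2S_0$, then every ratio $q$ at every $w'\ge w$ is at most $m^C\mathrm e^{-L}$. Each term of $\mathcal G(w)$ is then at most $m^C\mathrm e^{-L}W_eW_{e'}/\sqrt{q_eq_{e'}}$ in absolute value, and $X_e^2\le m^C\mathrm e^{-L}W_e^2/q_e$. So (12) holds.

Assume now that $S>2S_0$. For $\iota\ne\iota'$, Lemma 4.4(c) gives
$$\sum_eq_e\le\frac{CS}\theta,\qquad\sum_{\hat e\ni\iota}q_e\le\frac{Cz_\iota}\theta,\qquad\sum_{\hat e\ni\iota,\iota'}q_e\le\frac{Cz_\iota z_{\iota'}}{\theta S}. \tag{13}$$

Let $\Phi=U+\sum\log z_\iota!$, where the sum is over the coordinates that exceed $D$ at $w$. Define
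$$H(\xi,\xi')=\partial_\xi\partial_{\xi'}\Phi(z)+\sum_{0<z_\iota\le D}\frac{\xi_\iota\xi'_\iota}{z_\iota},\qquad H_{ee'}=H(\hat e,\hat e')+\frac{2\cdot\mathbb 1(e=e')}{m^2}.$$
The second derivative of $\log z!$ lies between $1/(z+1)$ and $1/z$. Lemma 4.4(b) therefore gives $H(\xi,\xi)\ge c\|\xi\|_z^2$. Also put
$$B=B_{ee'}=\frac1S+\sum_{\iota\in\hat e\cap\hat e'}\frac1{z_\iota},\qquad B'=B'_{ee'}=\sum_{\iota\ne\iota'\in\hat e\cap\hat e'}\frac1{z_\iota z_{\iota'}},$$
and define the linear functionals
$$\ell_e(\xi)=\sum_{l=2}^{J-1}\frac{(-1)^{l+1}}{l!}\,M_{e,l}\,\partial_\xi\partial_{\hat e}^{\,l}\Phi(z).$$
By Lemma 4.4(a) and (11),
$$|\ell_e(\xi)|\le\frac{CY_e}D\Big(\frac{\|\xi\|_1}S+\sum_{\iota\in\hat e}\frac{|\xi_\iota|}{z_\iota}\Big). \tag{14}$$

We show that every pair of cells satisfies
$$\sum_{i,i'\ge1}(1-R)g_{e,i}g_{e',i'}=H_{ee'}X_eX_{e'}+X_e\ell_{e'}(\hat e)+X_{e'}\ell_e(\hat e')+O\Big(\Big(\frac BD+B'\Big)Y_eY_{e'}+\frac{W_eW_{e'}}{D^{J/2}}\Big). \tag{15}$$
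Let $E(i,i')=1-R-ii'H_{ee'}$.

*Case 1: at most one of $e,e'$ is tight.* All shared coordinates exceed $D$, so $R=\mathrm e^{-\Lambda(i,i')}$, where
$$\Lambda(t,t')=\Phi(z-t\hat e-t'\hat e')-\Phi(z-t\hat e)-\Phi(z-t'\hat e')+\Phi(z)+\frac{2tt'\,\mathbb 1(e=e')}{m^2}.$$
This function vanishes on both axes. By Lemma 4.4(a), $\partial_t\partial_{t'}\Lambda=O(B+S^{-0.9})$, and its mixed derivatives of order $j\ge3$ are $O(BD^{2-j})$. Here $B=O(1/D)$ and $(B+S^{-0.9})^2=O(B/D)$. In particular, all derivatives of $\Lambda$ of order $j$ are $O(D^{-j/2})$ on $[0,i]\times[0,i']$.

So $E$ equals its Taylor polynomial of total degree $J$, up to $O(D^{-J/2})$. This polynomial contains only monomials $i^li'^{\,l'}$ with $l,l'\ge1$ and $(l,l')\ne(1,1)$. Summing such a monomial against $g_{e,i}g_{e',i'}$ gives $M_{e,l}M_{e',l'}$.

The monomials with $l=1$ or $l'=1$ come only from the first power of $\Lambda$. They give exactly $X_e\ell_{e'}(\hat e)+X_{e'}\ell_e(\hat e')$. The others have coefficients $O(B/D)$, and (11) bounds their moments. This proves (15).

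*Case 2: both are tight.* A shared coordinate $\iota$ contributes to $R$ the factor $\prod_{l<i'}(z_\iota-i-l)/(z_\iota-l)$. This is $1-O(1/z_\iota)$, and is exactly $1-1/z_\iota$ when $i=i'=1$. By Lemma 4.4(a), the remaining factor of $R$ is
$$1-ii'\big(\partial_{\hat e}\partial_{\hat e'}U+2m^{-2}\mathbb 1(e=e')\big)+O(S^{-1.8}).$$
Hence $E(1,1)=O(B'+B/D)$, and $E(i,i')=O(B)$ in general. For $(i,i')\ne(1,1)$, Step 4 gives $|g_{e,i}g_{e',i'}|\le CY_eY_{e'}/D$. The two terms of (15) involving $\ell$ are $O(BY_eY_{e'}/D)$ by (14). So (15) holds here too.

Now sum (15) over $e$ and $e'$, and let $\xi=\sum_eX_e\hat e$. The leading terms give $H(\xi,\xi)+2m^{-2}\sum_eX_e^2$. By (13), (14), Cauchy–Schwarz, and $\|\xi\|_1\le\sqrt{2S}\,\|\xi\|_z$,
$$2\sum_e|\ell_e(\xi)|\le\frac C{D\sqrt\theta}\,\|\xi\|_z\Big(\sum_e\frac{Y_e^2}{q_e}\Big)^{1/2}\le H(\xi,\xi)+C\theta\sum_e\frac{Y_e^2}{q_e}.$$
By (13), $\sum_{e'}(B/D+B')q_{e'}\le C/(\theta D)=C\theta$ for every $e$. Using $2Y_eY_{e'}\le Y_e^2q_{e'}/q_e+Y_{e'}^2q_e/q_{e'}$, the first error term sums to at most $C\theta\sum_eY_e^2/q_e$. The second sums to at most $CD^{-J/2}(S/\theta)\sum_eW_e^2/q_e$. This proves (12).

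**Step 6: one cell at a time.** Fix $e$ and all coordinates of $w$ except $j=w_e$. Write $\pi_j,q_j,u_j,X_j,Y_j,W_j$ for the values along this line, with $u_{-1}=0$. As in (9),
$$\kappa_j:=\sum_{i,i'}\alpha_i\alpha_{i'}\pi_{j+i+i'-1}\asymp\pi_{j+1}\mathsf p(q_j)^2\qquad(j\ge0).$$
Define
$$\mathcal T=\sum_{j\ge0}\kappa_j(u_j-u_{j-1})^2,\qquad\mathcal N=\sum_{j\ge0}\kappa_ju_j^2,\qquad\mathcal N'=\sum_{j\text{ not flat}}\kappa_ju_j^2 .$$

We first prove that
$$\mathcal N'\le CL^4\mathcal T+C\mathrm e^{-L/2}\mathcal N. \tag{16}$$
Let $j$ be an index that is not flat, with $\kappa_j>0$. We express $u_j$ by telescoping along a short path.

- If $\log q_j>1/L$, go up to $j+L^2$.
- If $\log q_j<-1/L$, go down to $\max(j-L^2,-1)$.
- Otherwise $j<L$, and we go down to $-1$.

By (6), the indices $l\ge0$ on the path satisfy $\kappa_l\ge c\,\mathrm e^{|l-j|/(2L)}\kappa_j$ in the first two cases, and $\kappa_l\ge c\kappa_j$ in the third. Cauchy–Schwarz along each path and summation over $j$ give (16).

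The contribution of this line to $\Sigma_{ee}$ is $\omega_{-e}$ times
$$\sum_{j\ge0}\frac1{\omega^e_j}\big(\kappa_{j+1}u_j^2-2\kappa_ju_ju_{j-1}+\kappa_{j-1}u_{j-1}^2\big).$$
Without the factors $1/\omega^e_j$, this sum is exactly $\mathcal T$. These factors are within $O(\theta^{j+1})$ of their limit, which is at least $1$. Indices below $L$ are not flat, so the sum is at least
$$\mathcal T-C\theta(\mathcal T+\mathcal N')-C\theta^L\mathcal N .$$

The definitions in Step 4 give
$$\sum_j\frac{\pi_jY_j^2}{q_j}\le C(\mathcal T+\mathcal N')+CL^{-2J}\mathcal N,\qquad\sum_j\frac{\pi_jW_j^2}{q_j}\le C(\mathcal T+\mathcal N).$$
Combine these bounds with (12) and (16), and recall that $\theta L^4=1/L$. The line contributes to our lower bound for (10) at least $\omega_{-e}$ times
$$\tfrac12\mathcal T+m^{-2}\sum_j\pi_jX_j^2-Cm^{-3}\mathcal N .$$
Flat indices have $\kappa_j\asymp\pi_j$, so (11) and (16) give $\mathcal N\le CL^4\mathcal T+C\sum_j\pi_jX_j^2$. The last display is therefore at least $cm^{-2}\mathcal N$.

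**Conclusion.** By (8), $c_e\le C\kappa_j$ along each line. Summing over all cells and lines yields
$$\|\mathcal LF\|_\mu^2\ge cm^{-2}\,\mathcal E(F).$$
Applied to eigenfunctions, this shows that the spectral gap of $\mathcal L$ is at least $cm^{-2}$. Finally, (8) and Lemma 4.4(c) give $\omega_{-e}(w)c_e(w)\le m^C\mu(w+e)$, and the lemma follows. ∎
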